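# A Superquadratic Lower Bound for Stochastic $L^\natural$-convex Minimization under Relative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a positive $L^\natural$-convex function on a $d$-dimensional grid of side $N$, when an evaluation at $x$ has Gaussian noise of standard deviation at most $\kappa f(x)$. For large $d$, $N\ge 3000\log^2 d$ and $\kappa\le d$, we prove that reaching any prescribed approximation factor with probability $1/2$ takes
$$\Omega\Big(\kappa^2d^2\min\{N,(d/\log d)^{1/3}\}\,\frac{\log(dN)}{\log^4 d}\Big)$$
evaluations in expectation. When $N\ge d^{1/3}$, this is $\kappa^2d^{7/3}\log N$ up to powers of $\log d$. For noise of constant variance $\sigma^2$, the same expression with $\sigma$ in place of $\kappa$ is a lower bound on the expected sum of squared optimality gaps of the evaluated points. To our knowledge, these are the first lower bounds for stochastic $L^\natural$-convex minimization whose exponent of $d$ exceeds two. The hard functions hide a staircase that must be learned a few steps at a time, and each step costs nearly as much as a $d$-dimensional linear problem.

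## 1 Introduction

$L^\natural$-convex functions (Murota, 2003) extend submodular functions to integer grids, and they model many staffing and inventory problems whose objectives can only be simulated. Zhang, Zheng & Lavaei (2021) gave polynomial algorithms for minimizing them from noisy values. They also proved a lower bound of order $d\sigma^2\epsilon^{-2}\log(1/\delta)$ for accuracy $\epsilon$ and failure probability $\delta$. At constant confidence, the strongest published lower bound that we know has order $d^2\sigma^2\epsilon^{-2}$ (Ito, 2019). Linear objectives already cost this much, and neither bound grows with $N$.

In these results, $\sigma$ bounds the noise over the whole grid. This is pessimistic for queueing models, where an understaffed system has both a large mean and a large variance (Whitt, 1989). One would rather assume only that the noise is small relative to the value being measured. One would also like an algorithm that does not have to operate the system at very poor decisions. We ask whether either improvement is compatible with a cost that is quadratic in $d$.

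Neither is. For large $d$ and $N\ge d^{1/3}$, both lead to the exponent $7/3$ or more. Table 1 lists the bounds in terms of
$$\Gamma_0:=\frac{d^2\min\{N,(d/\log d)^{1/3}\}}{\log^3 d},\qquad \Gamma:=\Gamma_0\Big(1+\frac{\log N}{\log d}\Big).$$
The last two rows show that the exponent does not come from a poor starting point.

**Table 1:** Lower bounds at success probability $1/2$, for large $d$ and $N\ge3000\log^2d$. Absolute constants are omitted.

| Noise | Setting | Expected cost being bounded | Bound |
|---|---|---|---|
| Relative, $\kappa\le d$ | Any approximation factor | Evaluations | $\kappa^2\Gamma$ |
| Constant variance | Accuracy $\epsilon$ | Sum of squared gaps | $\sigma^2\Gamma$ |
| Relative, $\kappa\le d$ | Factor 2, from a known $O(1)$-approximation | Evaluations | $\kappa^2\Gamma_0$ |
| Constant variance | Accuracy $\epsilon$, from a known $O(\epsilon)$-optimal point, evaluating only $K\epsilon$-optimal points | Evaluations | $\sigma^2\Gamma_0/(K\epsilon)^2$ |

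The construction hides $r\approx\min\{N,d^{1/3}\}$ blocks of coordinates, and its minimizer places block $k$ at height $k$. Partitions that must be discovered in order are familiar from lower bounds on parallel rounds (Balkanski & Singer, 2020; Chakrabarty, Chen & Khanna, 2021). Such bounds do not say what a round costs, since slight knowledge of one block might expose the next. In our functions, the rate of learning about later blocks is controlled by the information already held about the blocks from one step earlier on. Information therefore advances along the staircase at bounded speed.

We do not prove a matching upper bound. We also do not improve the lower bound on the plain number of evaluations when the variance is constant and the queries are unrestricted.

### 1.1 Notation

We write $[r]=\{1,\dots,r\}$ and $t_+=\max\{t,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Mutual information is denoted by $\mathrm I$, and relative entropy by $\mathrm{KL}$.

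## 2 Problem Formulation

Let $\mathcal X=\{0,\dots,N-1\}^d$. A function $f:\mathcal X\to\mathbb R$ is $L^\natural$-convex if
$$f(x)+f(x')\ge f(\lceil(x+x')/2\rceil)+f(\lfloor(x+x')/2\rfloor),\qquad\forall x,x'\in\mathcal X.$$
Its minimum is $f^*$. An algorithm adaptively chooses points $x_1,x_2,\dots$, possibly at random. It observes $f(x_t)+\sigma(x_t)\xi_t$, where the $\xi_t$ are independent standard Gaussians. After a random number $T$ of evaluations, it returns $\hat x\in\mathcal X$. A *model* consists of an $L^\natural$-convex function $f$ and a noise level $\sigma(\cdot)$.

**Definition 1.** A model is **$\kappa$-relative** if $f>0$ and $\sigma(x)\le\kappa f(x)$ for all $x$. It is **$\sigma$-uniform** if $\sigma(x)=\sigma$ for all $x$.

Uniform models satisfy Assumptions 1 and 2 of Zhang, Zheng & Lavaei (2021). The following condition is in force throughout.

**Assumption 1.** The dimension $d$ exceeds a sufficiently large absolute constant, and $N\ge3000\log^2d$.

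## 3 Hidden Staircase Functions

### 3.1 Construction at a single scale

Let $c_0$ be a small absolute constant, chosen in Lemma 6. Set $\rho=10^{-6}$, $\gamma=\rho/1000$ and
$$r=\min\Big\{\Big\lfloor\frac{N-1}2\Big\rfloor,\ \Big\lfloor c_0\Big(\frac d{\log d}\Big)^{1/3}\Big\rfloor\Big\},\qquad b=\frac{\rho d}r,\qquad\lambda=\frac b{1000r}.$$
Then $r\ge1000\log^2d$, $b\ge cd^{2/3}$ and $\lambda\ge cd^{1/3}$.

A *labeling* $\ell\in\{0,\dots,r\}^d$ defines blocks $B_k=\{j:\ell_j=k\}$. Under the *prior*, the labels are independent. Each equals $0$ with probability $1-\rho$, and equals each $k\in[r]$ with probability $\rho/r$.

A labeling is *balanced* if $\big||B_k|-b\big|\le b/100$ for all $k\in[r]$. It is *regular* if it is balanced and $|B_0|=n_0$, where $n_0$ is a fixed most likely value of $|B_0|$. By the Chernoff bound,
$$\mathbb P[\ell\text{ is regular}]\ge\frac1{d+1}-2re^{-cb}\ge\frac1{2d}.\tag{1}$$

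Let $\psi$ be the even convex function with $\psi(0)=0$ and
$$\psi'(t)=1+\frac{\log(1+t)}{\log d},\qquad t>0.$$
Its slope lies in $[1,2]$ on $(0,r+1]$, and $\psi''(t)=1/((1+t)\log d)$ for $t>0$. For $u\in[0,r]^d$ and *centers* $y=(y_0,\dots,y_r)\in[0,r]^{r+1}$, define
$$\Phi_\ell(u,y)=\sum_{j=1}^d\Big[\psi(u_j-y_{\ell_j})+\tfrac1{20}\psi(u_j-1-y_{(\ell_j-1)_+})\Big]+\lambda\sum_{k=1}^r|y_k-y_0|,$$
and let $\varphi_\ell(u)=\min_y\Phi_\ell(u,y)$.

Each coordinate is pulled strongly toward the center of its own block. It is pulled weakly toward the point one unit above the preceding center. The last sum holds the centers at $y_0$ against random fluctuations, and when all centers agree the labels have no effect. The center $y_r$ is the only one that feels no weak pull, so learning starts at $B_r$.

Let $W(u)$ be the leftmost shortest closed interval containing at least $0.99d$ coordinates of $u$. The *spread* of $u$ is $R(u)=1+\operatorname{length}(W(u))$, which does not depend on $\ell$. We call $u$ *separating* for $\ell$ if, for some $2\le k\le r/2$ and some $t\in\mathbb R$,
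$$\#\{j\in B_{k-1}:u_j\le t\}-\#\{j\in B_k:u_j\le t\}\ge b/2.$$

**Lemma 1.** *Let $\mu=n_0\psi(1)/20+\lambda r(r+1)/2$. If $\ell$ is regular, then $\min\varphi_\ell=\varphi_\ell(\ell)=\mu$, and every non-separating $u$ satisfies $\varphi_\ell(u)-\mu\ge\rho dR(u)/800$.*

### 3.2 The cost of finding a separating point

One experiment covers both noise models. A *procedure* adaptively chooses $u_t\in[0,r]^d$ and $\sigma_t>0$, and observes
$$\varphi_\ell(u_t)+\beta_t+\sigma_t\xi_t.$$
The bias satisfies $|\beta_t|\le d^{-6}$. It may depend on $\ell$, on the past and on the procedure's internal randomness. The *charge* of the query is $R(u_t)^2/\sigma_t^2$. Put $\omega=d^{-16}$.

**Proposition 1.** *There is a number $\Lambda\ge cr/\log^3d$ with the following property. Suppose that $\ell$ is drawn from the prior and that a procedure always has total charge at most $\Lambda$. Then the probability that its charge on separating points reaches $\omega$ at some step is at most $d^{-4}$.*

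The proof uses both properties of $\psi$. Bounded slopes keep $y_k=y_0$ unless the query is correlated with the labels beyond chance. Curvature then makes $|y_k-y_0|$ at most proportional to the spread times the excess correlation. As a result, a small amount of charge yields information that decays geometrically along the blocks.

### 3.3 Stacking several scales

Let $\mathcal P$ be the projection onto $[0,r]^d$. We extend $\varphi_\ell$ to $\mathbb R^d$ and flatten its minimum by setting
$$g_\ell(z)=\min_{u\in[0,r]^d}\Big\{\varphi_\ell(u)+3\sum_{j=1}^d\operatorname{dist}\big(z_j-u_j,[0,d^{-8}]\big)\Big\}-\mu.$$

Let $D=d^9$, and let $J\ge1$ be an integer with $2rD^{J-1}\le N-1$. Given labelings $\ell^1,\dots,\ell^J$, define
$$s_h=D^{J-h},\qquad o_h=\sum_{i<h}s_i\ell^i,\qquad z_h(x)=\frac{x-o_h}{s_h},\qquad F(x)=\sum_{h=1}^Js_h^2\,g_{\ell^h}(z_h(x)).$$
Write $u^h(x)=\mathcal Pz_h(x)$ and $R_h(x)=R(u^h(x))$. Scale $h$ is *open* at $x$ if $u^h(x)$ is not separating for $\ell^h$.

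**Lemma 2.** *Suppose that all $J$ labelings are regular.*

*(i) $F$ is $L^\natural$-convex on $\mathcal X$, with minimum $0$ and maximum at most $3dN^2$.*

*(ii) $F(x)\ge\gamma d\sum_{h\text{ open at }x}s_h^2R_h(x)$.*

*(iii) For each $h$ there is a function $K_h$, determined by $\ell^1,\dots,\ell^{h-1}$, such that*
$$\big|s_h^{-2}(F(x)-K_h(x))-\varphi_{\ell^h}(u^h(x))\big|\le d^{-6}.$$
*This part remains true when $\ell^h$ is arbitrary.*

## 4 Lower Bounds

We begin with relative noise. A query with a larger spread gives a stronger signal. By Lemma 2(ii), it also has a larger value, and so it may carry more noise.

**Theorem 1.** *Suppose that Assumption 1 holds, $0<\kappa\le d$ and $A\ge1$. There is a finite family of $\kappa$-relative models with the following property. If an algorithm achieves $f(\hat x)\le Af^*$ with probability at least $1/2$ on every member, then on some member*
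$$\mathbb E[T]\ge c\,\kappa^2\Gamma.$$

Under constant variance, the stronger signal is paid for through the quality of the evaluated points.

**Theorem 2.** *Suppose that Assumption 1 holds and $\sigma,\epsilon>0$. There is a finite family of $\sigma$-uniform models, with objective values in $[0,CN^2\epsilon]$, that has the following property. If an algorithm achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$ on every member, then on some member*
$$\mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big)^2\ge c\,\sigma^2\Gamma.$$

For small $\epsilon$, every summand is far below $\sigma^2$. The bound is therefore not caused by a few bad initial evaluations. Using only one scale gives hard instances that come with a good starting point.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) For $0<\kappa\le d$ and $A=2$, Theorem 1 holds with $\Gamma_0$ in place of $\Gamma$, for a family in which $f(0)\le Cf^*$.*

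*(ii) Theorem 2 holds with $\Gamma_0$ in place of $\Gamma$, for a family in which $f(0)-f^*\le C\epsilon$. If, in addition, the algorithm evaluates only $K\epsilon$-optimal points on this family, then on some member*
$$\mathbb E[T]\ge\frac{c\,\sigma^2\Gamma_0}{K^2\epsilon^2}.$$

## 5 Conclusions

For large $d$ and $N\ge d^{1/3}$, a guarantee in terms of relative noise must scale at least as $d^{7/3}$, up to logarithms. The same is true under constant variance for algorithms whose evaluations stay within a constant multiple of the target accuracy. Our bounds concern constant confidence. They do not contradict the conjecture of Zhang, Zheng & Lavaei (2021) that the cost under a uniform noise bound is asymptotically independent of $N$ as $\delta\to0$. Whether $7/3$ is the right exponent under relative noise remains open.

## A Literature Review

Quadratic lower bounds for optimization from noisy values were proved by Shamir (2013) for convex functions and by Ito (2019) for submodular functions. Rajaraman & Han (2026) reached $d^{5/2}\epsilon^{-2}$ for general convex functions at small $\epsilon$. Their construction uses a soft maximum and a dense hidden matrix. Neither operation preserves $L^\natural$-convexity, so their bound does not apply to our class.

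Obozov, Dvinskikh & Gasnikov (2027) obtain the upper exponent $2+1/\sqrt2$ for convex functions under a uniform second-moment bound. Their method relies on poor points being no more expensive to evaluate than good ones, and they list variance that decreases near the optimum as a direction for further work. Algorithms for multiplicative errors in continuous optimization appear in Chen & Wild (2015) and Mangoubi & Vishnoi (2017).

Forcing hidden objects to be found in sequence goes back at least to Nemirovski (1994). The closest construction to ours is that of Chakrabarty, Chen & Khanna (2021), who build on Balkanski & Singer (2020). They show that submodular minimization with polynomially many exact queries needs about $d^{1/3}$ rounds. We borrow their use of a random partition and their balance $r\sqrt b\lesssim b$. Making a function independent of a partition near balanced queries is the device of Feige, Mirrokni & Vondrák (2011). The ingredients added here are the functions $\varphi_\ell$, the displacement estimate in Lemma 5 and the information recursion in Lemma 7.

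## B Proofs in Section 3

### B.1 Proof of Lemma 1

Let $y$ attain $\varphi_\ell(u)$. Put $p_j=|u_j-y_{\ell_j}|$ and $v_k=|y_k-y_{k-1}-1|$.

For $k\ge1$, a coordinate $j\in B_k$ contributes at least $p_j+(v_k-p_j)/20$ to $\Phi_\ell$. A coordinate $j\in B_0$ contributes at least $p_j+(\psi(1)-2p_j)/20$. Also, $|y_k-y_0|\ge k-\sum_iv_i$. Since $0.99b/20-\lambda r\ge b/25$, we get
$$\varphi_\ell(u)-\mu\ge0.9\sum_jp_j+\frac b{25}\sum_kv_k.\tag{2}$$
The choice $u=\ell$, $y_k=k$ gives the value $\mu$. This proves the first claim.

Suppose that $\varphi_\ell(u)-\mu<\rho d/400=br/400$. By (2),
$$\sum_{2\le k\le r/2}\Big[4v_k+\frac{40}b\sum_{j\in B_{k-1}\cup B_k}p_j\Big]\le\frac{100}b(\varphi_\ell(u)-\mu)<\frac r4.$$
Hence some bracket is at most $1$. For that $k$ we have $v_k\le1/4$, and at most $b/10$ coordinates of $B_{k-1}\cup B_k$ have $p_j>1/4$. The threshold $t=y_{k-1}+1/4$ then shows that $u$ is separating. So a non-separating $u$ has $\varphi_\ell(u)-\mu\ge\rho d/400$.

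By minimality of $W(u)$, at least $0.01d$ coordinates are at distance at least $(R(u)-1)/2$ from $y_0$. At most $1.01\rho d$ of them lie outside $B_0$. Thus (2) also gives $\varphi_\ell(u)-\mu\ge d(R(u)-1)/300$. Averaging the two bounds proves the second claim. $\square$

### B.2 Proof of Lemma 2

**Part (i).** Rescale the auxiliary variables $u,y$ of scale $h$ by $s_h$. Then $F(x)$ is the minimum, over the auxiliary variables, of a sum of convex terms. Each term depends on one variable or on the difference of two variables. We count the interval constraints as terms of the first kind.

Such a minimum is $L^\natural$-convex by a standard exchange argument, which we include. Let $v,w$ be the full vectors of variables attaining $F(x)$ and $F(x')$. Let $\theta$ be the piecewise linear interpolation of $n\mapsto\lceil n/2\rceil$. Applying $\theta$ coordinatewise, put
$$v'=w+\theta(v-w),\qquad w'=v-\theta(v-w).$$
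The grid parts of $v'$ and $w'$ are $\lceil(x+x')/2\rceil$ and $\lfloor(x+x')/2\rfloor$.

The function $\theta$ is nondecreasing and 1-Lipschitz. Hence $v'_i-v'_j$ and $w'_i-w'_j$ lie between $v_i-v_j$ and $w_i-w_j$, and the two pairs have the same sum. The same is true of single coordinates, since $\theta(0)=0$. By convexity, the sum of each term at $v',w'$ is at most its sum at $v,w$. This proves $L^\natural$-convexity.

By Lemma 1, each $g_{\ell^h}$ is nonnegative and vanishes on $\ell^h+[0,d^{-8}]^d$. The integer point $x^*=o_{J+1}$ has coordinates at most $2rD^{J-1}$, so it belongs to $\mathcal X$. Moreover, $z_h(x^*)\in\ell^h+[0,2r/D]^d$ and $2r/D\le d^{-8}$. Therefore $F(x^*)=0$.

Each $g_{\ell^h}$ is 3-Lipschitz in the $\ell_1$-norm, so $F(x)\le3\sum_hs_h\|x-o_{h+1}\|_1\le3dN^2$.

**Part (ii).** For every labeling, $\varphi_\ell$ is 3-Lipschitz in the $\ell_1$-norm. Also, $\|z-u\|_1=\|z-\mathcal Pz\|_1+\|\mathcal Pz-u\|_1$ for $u\in[0,r]^d$. It follows that
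$$\big|g_\ell(z)+\mu-\varphi_\ell(\mathcal Pz)-3\|z-\mathcal Pz\|_1\big|\le3d^{-7}.\tag{3}$$
At an open scale, Lemma 1 and (3) give $g_{\ell^h}(z_h(x))\ge\gamma dR_h(x)$. The other scales contribute nonnegative amounts.

**Part (iii).** The terms with $i<h$ are determined by $\ell^1,\dots,\ell^{h-1}$. For $i>h$, we have
$$\big|g_{\ell^i}(z)-3\|z\|_1\big|\le3d(r+1),\qquad\|o_i-o_h\|_1\le2drs_h.$$
Hence $s_i^2g_{\ell^i}(z_i(x))$ is within $12drs_is_h$ of $3s_i\|x-o_h\|_1$. These errors add up to at most $24drs_h^2/D$.

Let $K_h(x)$ be the sum of the terms with $i<h$, the approximations $3s_i\|x-o_h\|_1$ for $i>h$, and $s_h^2(3\|z_h(x)-u^h(x)\|_1-\mu)$. By (3), the error in (iii) is at most $3d^{-7}+24dr/D\le d^{-6}$. $\square$

### B.3 Auxiliary lemmas

For $r/2\le n\le r$, let $S_n=(B_{n+1},\dots,B_r)$ and $U_n=\{j:\ell_j\le n\}$. Call $S_n$ balanced if all its blocks have size within $b/100$ of $b$. Given $S_n$, the labels on $U_n$ are independent, with probabilities $\pi^n_0,\dots,\pi^n_n$. For $k\in[n]$, the value $\pi_k^n$ does not depend on $k$, and
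$$\frac\rho r\le\pi^n_k\le\frac{\pi^n_k}{\pi^n_0}\le\frac{2\rho}r.\tag{4}$$
We say that $u$ *misses* $B_k$ if fewer than $0.9b$ indices $j\in B_k$ have $u_j\in W(u)$.

**Lemma 3.** *Fix $u$ and a balanced value of $S_n$. Each of the following events has conditional probability at most $e^{-cb}$: the labeling is unbalanced; $u$ misses one of $B_1,\dots,B_n$; $u$ is separating.*

*Proof.* For $k\in[n]$, the size $|B_k|$ is binomial with mean $b|U_n|/(d-(r-n)b)$, which is within $\rho b$ of $b$. The number of members of $B_k$ with $u_j\in W(u)$ is binomial with mean at least $0.98b$. For fixed $k\le r/2$ and $t$, the difference of counts in the definition of a separating point is a sum of independent centered terms in $[-1,1]$. Their total variance is at most $4b$. Apply Bernstein's inequality, and take a union bound over at most $r$ blocks and $d$ thresholds. $\square$

Let $\varphi^n_\ell(u)$ be the minimum of $\Phi_\ell(u,y)$ under the extra constraints $y_0,\dots,y_n\in W(u)$. Taking all centers equal shows that
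$$0\le\varphi_\ell\le\varphi^n_\ell\le3d(r+1).\tag{5}$$

**Lemma 4.** *If $\ell$ is balanced and $u$ misses none of $B_1,\dots,B_n$, then $\varphi^n_\ell(u)=\varphi_\ell(u)$.*

*Proof.* Project $y_0,\dots,y_n$ onto $W(u)$ one at a time. Consider moving $y_k$, where $k\in[n]$. Per unit of movement:

- at least $0.9b$ strong terms each fall by at least $1$;
- at most $0.11b$ strong terms each rise by at most $2$;
- the weak terms and the penalty rise by at most $0.101b+\lambda$ in total.

The net change is negative. For $y_0$, the corresponding total is at most $-0.98d+0.02d+0.1d+\lambda r<0$. Thus the projections do not increase $\Phi_\ell$. $\square$

For $r/2\le q\le r$ and $0\le k\le q$, define the discrepancy
$$\Delta^q_k=\max_t\Big|\#\{j\in B_k:u_j\le t\}-\pi^q_k\,\#\{j\in U_q:u_j\le t\}\Big|,$$
and put $\bar\Delta^q=q^{-1}\sum_{k=1}^q\Delta^q_k$. For each $t$, the signed differences sum to zero over $0\le k\le q$. Hence $\Delta^q_0\le r\bar\Delta^q$.

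**Lemma 5.** *Let $\ell$ be balanced, let $y$ attain $\varphi^n_\ell(u)$, and let $r/2\le q\le n$. For $1\le k<q$,*
$$|y_k-y_0|\le\frac{12R(u)\log d}b\Big(\Delta^q_k+\Delta^q_{k+1}+\bar\Delta^q-\frac\lambda{12}\Big)_+.$$

*Proof.* We drop the superscript $q$. Collect the terms of each center to write
$$\Phi_\ell(u,y)=\sum_{i=0}^rH_i(y_i)+\lambda\sum_{i=1}^r|y_i-y_0|.$$
Here $H_k$ contains the strong terms of $B_k$ and the weak terms of $B_{k+1}$. The function $H_0$ contains both terms of $B_0$ and the weak terms of $B_1$. Also put
$$G(s)=\sum_{j\in U_q}\big[\psi(u_j-s)+\tfrac1{20}\psi(u_j-1-s)\big].$$

Assume that $y_k>y_0$, and let $\partial$ denote the right derivative. The case $y_k<y_0$ is the same with left and right exchanged.

For every monotone $\chi:[0,r]\to[-2,2]$, summation by parts gives
$$\Big|\sum_{j\in B_i}\chi(u_j)-\pi_i\sum_{j\in U_q}\chi(u_j)\Big|\le6\Delta_i.$$
The one-sided derivatives in $s$ of $\psi(\,\cdot-s)$ and $\psi(\,\cdot-1-s)$ are such functions. Since $\pi_k=\pi_{k+1}$, we obtain
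$$|\partial H_k-\pi_k\partial G|\le6(\Delta_k+\Delta_{k+1}),\qquad|\partial H_0-\pi_0\partial G|\le7\Delta_0+b.$$

It is feasible to increase $y_0$, so optimality gives $\partial H_0(y_0)\ge-\lambda r$. By (4),
$$\partial H_k(y_0)\ge-\frac{2\rho}r(\lambda r+b+7\Delta_0)-6(\Delta_k+\Delta_{k+1})\ge-\frac\lambda2-6(\Delta_k+\Delta_{k+1}+\bar\Delta).$$
It is also feasible to decrease $y_k$, so the left derivative of $H_k$ at $y_k$ is at most $-\lambda$. The slope of $H_k$ therefore increases on $(y_0,y_k)$ by at most
$$6\big(\Delta_k+\Delta_{k+1}+\bar\Delta-\lambda/12\big).$$

If at least $b/2$ members of $B_k$ have $u_j\in W(u)$, then $H_k$ is strongly convex on $W(u)$ with modulus $b/(2R(u)\log d)$. The claim follows in this case.

Otherwise, compare that count with $\pi_k\#\{j\in U_q:u_j\in W(u)\}\ge0.98b$. This gives $2\Delta_k\ge0.48b$. The claimed upper bound then exceeds $R(u)$, and it holds because $y_0,y_k\in W(u)$. $\square$

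Put $Z^q_k=(\Delta^q_k-\lambda/40)_+$ and
$$V_q(\ell,u)=\mathbf 1\{\ell\text{ is balanced}\}\cdot\frac1b\sum_{k=1}^q(Z^q_k)^2.$$

**Lemma 6.** *If $c_0$ is small enough, then every random point $X\in[0,r]^d$, jointly distributed with $\ell$, satisfies*
$$\mathbb E\,V_q(\ell,X)\le16\big(\mathrm I(\ell;X\mid S_q)+d^{-20}\big).$$
*This also holds conditionally on any value of $S_n$ with $n\ge q$.*

*Proof.* Fix $u$ and $S_q$. Let $Y_k(t)$ be the signed difference in the definition of $\Delta^q_k$. Fix a set $\mathcal K\subseteq[q]$, thresholds $t_k$, and numbers $\theta_k\in[-1,1]$ for $k\in\mathcal K$. Each coordinate has exactly one label, and $e^\theta\le1+\theta+\theta^2$ on $[-1,1]$. Independence and the bound $\pi^q_k|U_q|\le2b$ give
$$\mathbb E\exp\Big(\sum_{k\in\mathcal K}\theta_kY_k(t_k)\Big)\le\exp\Big(2b\sum_{k\in\mathcal K}\theta_k^2\Big).$$
For signs $e_k$ and numbers $z_k\in[0,2b]$, take $\theta_k=e_kz_k/(4b)$. Then
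$$\mathbb P\big[e_kY_k(t_k)\ge z_k\ \ \forall k\in\mathcal K\big]\le\exp\Big(-\sum_{k\in\mathcal K}\frac{z_k^2}{8b}\Big).$$

For a balanced labeling, one of these events occurs with $\mathcal K=\{k:Z^q_k>0\}$ and $z_k=\lfloor\Delta^q_k\rfloor$. These integers satisfy $\max\{Z^q_k,\lambda/50\}\le z_k\le2b$. For each $k$ there are at most $4db$ choices of $(t_k,e_k,z_k)$. Summing over all choices, including $\mathcal K=\emptyset$, gives
$$\mathbb E\big[e^{V_q(\ell,u)/16}\mid S_q\big]\le\big(1+4db\,e^{-\lambda^2/(40000b)}\big)^r.$$
Since $\lambda^2/b=\rho^2d/r^3\ge\rho^2c_0^{-3}\log d$, a small $c_0$ makes the right side at most $1+d^{-20}$.

Now use the Donsker–Varadhan inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$. Take $P$ to be the law of $(\ell,X)$ given $S_q$, and $Q$ the product of its marginals. Averaging over $S_q$ finishes the proof. $\square$

Let $m=\lceil31\log d\rceil$ and $\tau=c_1/\log^2d$, where $c_1$ is a small absolute constant chosen below.

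**Lemma 7.** *Let $r/2+m\le n\le r$, and condition on a balanced value of $S_n$. Suppose that a procedure makes a bounded number of queries, receives the answers $\varphi^n_\ell(u_t)+\sigma_t\xi_t$, and has total charge at most $\tau$. Let $\mathcal T$ be its transcript, including its internal randomness. Then:*

*(i) $\mathrm I(\ell;\mathcal T\mid S_{n-m})\le3d^{-20}$.*

*(ii) With probability at least $0.9$, the queries that miss one of $B_1,\dots,B_n$ have total charge less than $\omega$.*

*Proof.* For $n-m\le k\le n$, put $\mathrm I_k=\mathrm I(\ell;\mathcal T\mid S_k)$ and $q=\min\{k+1,n\}$. Each $\mathrm I_k$ is finite.

**Step 1: changing one label.** For $j\in U_k$, obtain $\ell^{(j)}$ from $\ell$ by redrawing label $j$ from $\pi^k$. Suppose that both labelings are balanced. The change preserves $U_q$ and alters each $\Delta^q_i$ by at most $1$.

We have $3+3\lambda/40\le\lambda/12$. By Lemma 5, the minimizing centers of both labelings therefore satisfy $|y_i-y_0|\le E_i$, where
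$$E_i=\frac{12R(u)\log d}b\Big(Z^q_i+Z^q_{i+1}+\frac1q\sum_{p=1}^qZ^q_p\Big),\qquad1\le i<q.$$
Here the quantities $Z^q_p$ are computed from $\ell$. Set $E_0=0$. When $k=n$, also set $E_n=R(u)$.

The constraints defining $\varphi^n$ do not depend on the labeling. We may thus substitute either minimizer into the other problem. If the old and new labels are $i$ and $i'$, this gives
$$|\varphi^n_\ell(u)-\varphi^n_{\ell^{(j)}}(u)|\le2\big(E_i+E_{(i-1)_+}+E_{i'}+E_{(i'-1)_+}\big).$$
Each positive label occurs at most $1.01b$ times as an old label. In expectation, it occurs at most $2b$ times as a new label. Write $\mathbb E'$ for the expectation over the redrawn label. Squaring and summing gives
$$\sum_{j\in U_k}\mathbb E'\Big[\big(\varphi^n_\ell(u)-\varphi^n_{\ell^{(j)}}(u)\big)^2\mathbf 1\{\text{both balanced}\}\Big]\le CR(u)^2\big[V_q(\ell,u)\log^2d+b\,\mathbf 1\{k=n\}\big].\tag{6}$$
Without balance, the same substitution bounds the difference by $8R(u)$.

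**Step 2: the recursion.** Let $P_\ell$ be the law of $\mathcal T$ given $\ell$. The labels on $U_k$ are independent given $S_k$. The chain rule therefore bounds $\mathrm I_k$ by the sum over $j$ of the information about $\ell_j$ given all other labels. By convexity of relative entropy and the Gaussian divergence formula,
$$\mathrm I_k\le\mathbb E\sum_{j\in U_k}\mathrm{KL}(P_\ell\|P_{\ell^{(j)}})=\mathbb E\sum_{j\in U_k}\sum_t\frac{\big(\varphi^n_\ell(u_t)-\varphi^n_{\ell^{(j)}}(u_t)\big)^2}{2\sigma_t^2}.$$
The queries in this expression are generated under $\ell$. By Lemma 3, pairs that are not both balanced contribute at most $Cd\tau e^{-cb}\le d^{-20}/2$.

Given $\mathcal T$, let $X=u_t$ with probability $R(u_t)^2/(\tau\sigma_t^2)$, and let $X=0$ with the remaining probability. Data processing gives $\mathrm I(\ell;X\mid S_q)\le\mathrm I_q$. By (6) and Lemma 6,
$$\mathrm I_k\le C\tau\big[(\mathrm I_q+d^{-20})\log^2d+b\,\mathbf 1\{k=n\}\big]+\tfrac12d^{-20}.$$
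Choose $c_1$ so that $C\tau\log^2d\le1/2$. Then
$$\mathrm I_n\le\frac b{\log^2d}+2d^{-20},\qquad\mathrm I_k\le\tfrac12\mathrm I_{k+1}+d^{-20}\quad(k<n).\tag{7}$$
Since $\mathrm I_n\le d$ and $2^{-m}\le d^{-21}$, iterating (7) proves (i).

**Step 3: missed blocks.** Let $\mathcal E$ be the event that the charge in (ii) is at least $\omega$. Let $Q$ be the product of the laws of $\ell$ and $\mathcal T$. Lemma 3 and Markov's inequality give $Q(\mathcal E)\le\tau e^{-cb}/\omega\le e^{-cb/2}$. Data processing for the indicator of $\mathcal E$, together with (7), yields
$$\mathbb P(\mathcal E)\le\frac{\mathrm I_n+\log2}{cb/2}\le0.1.\qquad\square$$

### B.4 Proof of Proposition 1

Set $M=\lfloor r/(2m)\rfloor$, $n_e=r-em$ and $\Lambda=M\tau/4$. Then $M\ge14\log d$, $n_M\ge r/2$ and $\Lambda\ge cr/\log^3d$.

By truncating and passing to the limit, we may assume that the number of queries is bounded. One Gaussian observation has the same law as the average of $p$ observations with $p$ times its variance. This replacement preserves the total charge. We may therefore also assume that every query has charge at most $\omega$. After the procedure stops, we append dummy queries of charge $\omega$.

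**Step 1: an ideal experiment.** Run the procedure in epochs $e=0,\dots,M-1$. In epoch $e$, answer with $\varphi^{n_e}_\ell$ and no bias. Call a query of epoch $e$

- a *high miss* if it misses some $B_k$ with $n_{e+1}<k\le n_e$;
- a *low miss* if it misses some $B_k$ with $1\le k\le n_{e+1}$.

The epoch ends once its total charge reaches $\tau/2$, or its charge on high misses reaches $\omega$. It is *short* if it ends with total charge below $\tau/2$. Each epoch has charge at most $\tau$, of which at most $2\omega$ is on high misses. Its ending time is determined by the transcript and $S_{n_{e+1}}$.

Let $\mathcal G$ be the event that all of the following hold:

- $\ell$ is balanced;
- fewer than $M/2$ epochs are short;
- the total charge on low misses is below $\omega$;
- the total charge on separating points is below $\omega$.

**Step 2: a refreshed experiment.** Modify the ideal experiment by redrawing, after each epoch $e$, the labels on $U_{n_{e+1}}$ from their conditional prior. Evaluate $\mathcal G$ with the final labeling. At the start of epoch $e$, the current labeling is now independent of the history given $S_{n_e}$.

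Condition on that history and on a balanced $S_{n_e}$. Consider the run that continues until the epoch's charge reaches $\tau/2$, ignoring high misses. Lemma 7 applies to this run. The actual transcript of the epoch is a function of this run and of $S_{n_{e+1}}$.

By Lemma 7(i) and Pinsker's inequality, the redraw after epoch $e$ changes the joint law of the labeling and the history by at most $2d^{-10}$ in total variation. An unbalanced $S_{n_e}$ adds at most $e^{-cb}$. Insert the redraws one at a time, starting with the earliest. This shows that the laws of the final labeling and the history in the two experiments differ by at most $M(2d^{-10}+e^{-cb})\le d^{-9}$.

We next bound the probability that $\mathcal G$ fails in the refreshed experiment. By Lemma 7(ii), an epoch that starts from a balanced $S_{n_e}$ is short with conditional probability at most $0.1$. The probability of at least $M/2$ such short epochs is at most $2^M(0.1)^{M/2}\le d^{-6}$.

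Given $S_{n_{e+1}}$ and the history through epoch $e$, the final labeling follows the conditional prior. By Lemma 3, the expected total charge on low misses and separating points is at most $CM\tau e^{-cb}$. By Markov's inequality, it reaches $\omega$ with probability at most $d^{-7}$. The final labeling is unbalanced with probability at most $e^{-cb}$.

Combining these estimates, $\mathcal G$ fails in the ideal experiment with probability at most $2d^{-6}$.

**Step 3: the real experiment.** Fix a balanced $\ell$. Divide the real run into epochs by the same rule. Stop both the real and the ideal run if the total charge on low misses reaches $\omega$. The event $\mathcal G$ is determined by the stopped run.

By Lemma 4, the two mean answers differ by at most $d^{-6}$ at a query that is not a miss. At a miss they differ by at most $d^2$, by (5). The misses have total charge at most $2\omega(M+1)$. Since $R\ge1$, the precision $\sigma_t^{-2}$ of a query is at most its charge. The relative entropy between the stopped runs is therefore at most
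$$\tfrac12\big[d^{-12}M\tau+2\omega(M+1)d^4\big]\le d^{-11}.$$
By Pinsker's inequality, $\mathcal G$ fails in the real experiment with probability at most $2d^{-6}+d^{-11/2}\le d^{-4}$.

On $\mathcal G$, the epochs have total charge at least $M\tau/4=\Lambda$. They therefore contain every query of the original procedure, and its charge on separating points is below $\omega$. $\square$

## C Proofs in Section 4

Draw $\ell^1,\dots,\ell^J$ independently from the prior conditioned on regularity. We bound the cost averaged over this draw, which implies the same bound for some member of the family. For Theorems 1 and 2, take the largest admissible $J$. It satisfies $J\ge c(1+\log N/\log d)$, and hence
$$d^2\Lambda\ge c\Gamma_0,\qquad d^2J\Lambda\ge c\Gamma.\tag{8}$$

Both proofs use the following reduction. Fix $h$ and all labelings other than $\ell^h$. Suppose that evaluations of $F$ have a noise level $\tilde\sigma(x)$ that does not depend on $\ell^h$. By Lemma 2(iii), an evaluation at $x$ can be simulated by a query at $u^h(x)$, in the sense of Section 3.2, with charge
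$$s_h^4R_h(x)^2/\tilde\sigma(x)^2.$$
When the algorithm stops, we add a query at $u^h(\hat x)$ with charge $\omega$. We cut this procedure off at total charge $\Lambda$, lowering the charge of its last query if necessary. By Proposition 1 and (1),
$$\mathbb P[\text{the charge on separating points reaches }\omega]\le2d^{-3}.\tag{9}$$
Note also that $\Lambda/2\ge\omega$.

### C.1 Proof of Theorem 1

**Step 1: the models.** Let $f=F+\gamma d/A$. If $i$ is the first open scale at $x$, set
$$\sigma(x)=\kappa\gamma d\,s_i^2R_i(x).$$
If no scale is open, set $\sigma(x)=\kappa\gamma d/A$. By Lemma 2, this is a $\kappa$-relative model. A successful output has $F(\hat x)<\gamma d$, so no scale is open at $\hat x$.

**Step 2: the cost of one scale.** Fix $h$. Put $\tilde\sigma(x)=\sigma(x)$ if a scale before $h$ is open at $x$. Otherwise put $\tilde\sigma(x)=\kappa\gamma d\,s_h^2R_h(x)$. This noise level does not depend on $\ell^h$.

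On a successful run, consider the first point of $x_1,\dots,x_T,\hat x$ at which none of the scales $1,\dots,h$ is open. Let $Q_h$ be the total charge of the evaluations before that point. On an unsuccessful run, put $Q_h=0$.

Before that point we have $\tilde\sigma=\sigma$, so the simulated run agrees with the true one. The point itself gives a separating query. Its charge is either $\omega$ or $(\kappa\gamma d)^{-2}$, and the latter is at least $\omega$ because $\kappa\le d$. Thus success together with $Q_h\le\Lambda/2$ implies the event in (9). Consequently,
$$\mathbb E[Q_h]\ge\big(\tfrac12-2d^{-3}\big)\frac\Lambda2\ge\frac\Lambda5.$$

**Step 3: adding the scales.** An evaluation counted in $Q_h$ has a first open scale $i\le h$. Since $1\le R\le r+1$ and $D=d^9$, its charge satisfies
$$\frac1{(\kappa\gamma d)^2}\Big(\frac{s_h^2R_h(x)}{s_i^2R_i(x)}\Big)^2\le\frac{2^{i-h}}{(\kappa\gamma d)^2}.$$
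Summing over $h$ gives $\sum_hQ_h\le2T/(\kappa\gamma d)^2$. Therefore $\mathbb E[T]\ge(\kappa\gamma d)^2J\Lambda/10$, and (8) completes the proof. $\square$

### C.2 Proof of Theorem 2

Let $f=\alpha F$ with $\alpha=2\epsilon/(\gamma d)$. By Lemma 2, we have $f^*=0$ and $f\le CN^2\epsilon$, and no scale is open at a successful output. Apply the reduction with $\tilde\sigma=\sigma/\alpha$.

Let $Q_h$ be the total charge of the algorithm's evaluations at which scale $h$ is open. Suppose that the run succeeds and $Q_h\le\Lambda/2$. If the procedure is cut off, then it has spent at least $\Lambda/2$ on separating points. If it is not cut off, then its final query spends $\omega$ on a separating point. In both cases the event in (9) occurs. As before, $\mathbb E[Q_h]\ge\Lambda/5$.

Finally, Lemma 2(ii) gives
$$\sum_hQ_h=\frac{\alpha^2}{\sigma^2}\sum_t\ \sum_{h\text{ open at }x_t}s_h^4R_h(x_t)^2\le\frac1{(\gamma d\sigma)^2}\sum_tf(x_t)^2.$$
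Hence $\mathbb E\sum_tf(x_t)^2\ge(\gamma d\sigma)^2J\Lambda/5$, and (8) completes the proof. $\square$

### C.3 Proof of Theorem 3

Repeat the two preceding proofs with $J=1$. The first inequality in (8) gives the bounds with $\Gamma_0$. In this case,
$$F(0)\le\Phi_{\ell^1}(0,0)=d\psi(1)/20\le d/10.$$
For $f=F+\gamma d/2$, this gives $f(0)\le Cf^*$. For $f=\alpha F$, it gives $f(0)-f^*\le C\epsilon$. If every evaluated point is $K\epsilon$-optimal, then $\sum_t(f(x_t)-f^*)^2\le K^2\epsilon^2T$, which proves the last claim. $\square$
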